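\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Zn}{\mathbb{Z}_n}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Short Proof of the Limit Theorem for Marginal Regression
with Clustered Multistate Process Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multicenter studies, covariate effects on the probability of occupying a
transient state can be estimated by solving a cluster-weighted estimating
equation at each time point. Zhou, Bakoyannis, Zhang and Yiannoutsos showed
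that the resulting estimator is asymptotically linear, that its influence
functions form a Donsker class, and that a Gaussian wild bootstrap reproduces
its limit. Their proof builds on three theorems for independent observations.
We give a short, self-contained proof based on one inequality and one identity.
The inequality bounds the bootstrap process for a fixed data set and, after
symmetrization, the sampling process as well. The identity puts the estimator
in the same algebraic form as its bootstrap version, so that one argument
serves for both. No Donsker theorem, preservation theorem or multiplier central
limit theorem is invoked. The proof also allows unbounded cluster sizes, needs
only a first moment for the number of transitions, and gives almost sure
validity of the bootstrap.
\end{abstract}

\section{Introduction}
\label{intro}

A patient in an oncology trial may respond to treatment, lose the response, and
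later die. The probability of being in response therefore rises and falls, and
the effect of a covariate on this probability is naturally a function of time.
When patients are recruited through clinics, outcomes within a clinic are
dependent and may be related to the size of the clinic. Confidence bands and
tests for the covariate effect then require a limit theorem that is uniform in
time and leaves the distribution within a cluster unspecified.

For independent individuals, such a theorem is part of the temporal process
regression theory of \citet{fine2004}. \citet{zhou2022} obtained the clustered
version, using the inverse cluster size weights of \citet{williamson2003}.
Their main result (their Theorem~2) gives asymptotic linearity, a Donsker
property and the validity of a wild bootstrap. The proof pads each cluster with
latent members, obtains a Donsker class for each member from the proof of
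Theorem~A1 of \citet{fine2004}, and combines these classes by preservation
results. It then controls a remainder along the lines of Lemma~3.3.5 of
\citet{vdvw1996}, and refers to the proofs of Theorems~A2 and~A3 of
\citet{fine2004} for the rest. General results on estimating equations are also
available. The weak convergence theorem of \citet{portier2015} takes uniform
consistency and a Donsker property as hypotheses. \citet{davezies2018} study
empirical processes with random cluster sizes. \citet{yomakou2026} treat
cluster-weighted functional estimators and their multiplier bootstrap,
conditionally on arbitrary cluster sizes and with a score that is centered in
every cluster.

The purpose of this paper is to prove the whole theorem of \citet{zhou2022},
including the consistency result behind it, directly from Dudley's inequality
for Gaussian processes and Brouwer's fixed point theorem. Three observations
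keep the proof short. First, if time is measured by the average variation
accumulated in the sample, all the functions that occur can be covered by a
single product grid. This replaces the calculus of Donsker classes. Second, the
estimating equation is equivalent to a fixed point equation, from which
existence, consistency and a linear representation without remainder can be
read off. Third, the estimator and the bootstrap process then have the same
form, and the Gaussian process that symmetrizes the first is the one that
defines the second. The bootstrap thus needs no theory of its own.

The individual devices are classical, and our contribution is the way they are
combined. Control of an empirical process through Gaussian multipliers follows
\citet{gine1991}, and our Lemma~\ref{l:two} adapts the symmetrization proof of
the uniform entropy central limit theorem (\citealp{pollard1982};
\citealp[Theorem~2.5.2]{vdvw1996}). Cutting the time axis at the levels of a
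mean function is the usual treatment of monotone processes
\citep[Example~2.11.16]{vdvw1996}. Passing from member-level to cluster-level
covering numbers is a step in \citet{davezies2018}. The use of Brouwer's
theorem to produce a root goes back to \citet{aitchison1958}, and the view of
the resampled process as Gaussian given the data to \citet{lin1993}. We take
the mean value factorization of the estimating function, and the choice of a
smallest root, from temporal process regression (\citealp{fine2004};
\citealp[Chapter~22]{kosorok2008}).

Section~\ref{s:method} describes the model and the estimator and states the
results. Section~\ref{s:discuss} comments on the assumptions. Complete proofs
are in Appendix~\ref{s:proofs}.

\section{Methodology}
\label{s:method}

\subsection{Notation and Assumptions}

Let $O_1,O_2,\ldots$ be independent copies of a cluster $O$ with law $P$ and
random size $M\ge1$. A \emph{member} is a pair $(O,j)$ with $1\le j\le M$. We
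fix the transient state of interest and drop it from the notation. At time
$t\in[0,\tau]$, a member has an indicator $Y(t)$ of occupying this state, an
at-risk indicator $S(t)$, an indicator $R(t)$ of being observed, and a
covariate vector $X(t)\in\mathbb{R}^{p+1}$. For a function $q$ of a member,
write
\[
\bar q(O)=\frac1M\sum_{j=1}^M q(O,j).
\]
Expectations of member-level quantities refer to the \emph{typical member}
$(O,J)$, where $J$ is uniform on $\{1,\ldots,M\}$ given $O$
\citep{hoffman2001}. Thus $Eq=P\bar q$, whatever the dependence between $M$ and
the outcomes. With $f=g^{-1}$ the inverse of a differentiable link function,
the regression model and the missing at random assumption together state that
\begin{equation}\label{e:model}
E[Y(t)\mid X(t),R(t),S(t)=1]=f\{\beta_0(t)^TX(t)\},\qquad t\in[0,\tau].
\end{equation}
Euclidean norms of vectors and matrices are written $|\cdot|$, and
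$\cN(\eps,\mathcal{T},d)$ is the number of balls of radius $\eps$ needed to
cover a set $\mathcal{T}$ in a semimetric $d$. Finally,
$\Pn\phi=n^{-1}\sum_{i=1}^n\phi(O_i)$.

\subsection{Estimation}

Given a member-level weight $V(b,t)$, $b\in\mathbb{R}^{p+1}$, define
\begin{align}
A(b,t)&=V(b,t)\,S(t)R(t)\,\dot f\{b^TX(t)\}\,X(t)\,[Y(t)-f\{b^TX(t)\}],
\label{e:A}\\
\Gamma(b,t)&=V(b,t)\,S(t)R(t)\,\dot f\{b^TX(t)\}^2\,X(t)X(t)^T.
\label{e:Gamma}
\end{align}
The estimator $\hat\beta_n(t)$ of \citet{zhou2022} is the root in $b$ of
\begin{equation}\label{e:gee}
\Pn\bar A(b,t)=0 .
\end{equation}
We do not assume that the root is unique. If there are several, any root of
smallest norm may be taken, and the choice need not be measurable. The
influence function and its empirical version are
\begin{alignat*}{2}
\psi_t&=H(t)^{-1}\bar A\{\beta_0(t),t\},&\qquad
H(t)&=P\bar\Gamma\{\beta_0(t),t\},\\
\hat\psi_t&=\hat H_n(t)^{-1}\bar A\{\hat\beta_n(t),t\},&\qquad
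\hat H_n(t)&=\Pn\bar\Gamma\{\hat\beta_n(t),t\}.
\end{alignat*}
In the notation of \citet{zhou2022},
$\psi_t(O_i)=M_i^{-1}\sum_j\boldsymbol{\psi}_{ij,h}(t)$. Let
$\xi_1,\xi_2,\ldots$ be independent standard normal variables, independent of
the data, and let $E_\xi$ denote expectation over them alone. The wild
bootstrap process is
\[
\hat W_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\,\hat\psi_t(O_i).
\]
The proofs show that, almost surely for all large $n$, the roots and inverses
above exist and are bounded in $t$. On samples for which this fails, the
definitions are immaterial.

\subsection{Asymptotic Properties}
\label{ss:properties}

We work under the following conditions.
\begin{itemize}
\item[A1.] The function $\beta_0$ is bounded and, for all $b$ and $t$,
\[
E[Y(t)\mid X(t),V(b,t),S(t)R(t)=1]=f\{\beta_0(t)^TX(t)\}.
\]
\item[A2.] The derivative $\dot f$ has no zeros and is Lipschitz on compact
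sets.
\item[A3.] The paths of $(Y,S,R,X)$ are right-continuous and bounded by a
constant. Their total variation $N(t)$ over $[0,t]$ satisfies
$EN(\tau)<\infty$.
\item[A4.] The smallest eigenvalue of $E[S(t)R(t)X(t)X(t)^T]$ is bounded away
from zero on $[0,\tau]$.
\item[A5.] For each ball $B$, the map $b\mapsto V(b,t)$ is Lipschitz on $B$,
uniformly over times and members. The functions $V(b,t)$, $b\in B$,
$t\in[0,\tau]$, belong to a pointwise measurable class $\cV$ that takes its
values in a compact subset of $(0,\infty)$ and satisfies
\[
\int_0^1\sqrt{\eta(\eps)}\,d\eps<\infty,\qquad
\eta(\eps)=\sup_Q\log\cN\{\eps,\cV,L_2(Q)\}.
\]
\end{itemize}
Here $Q$ ranges over finitely supported probability measures on members. A
class is pointwise measurable if each of its elements is the pointwise limit of
a sequence from one countable subclass.

These conditions follow from conditions C1--C7 of \citet{zhou2022}, understood
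as in their proofs (see Section~\ref{s:discuss}). Under their C7 the members
are identically distributed given $M$, so the model in their C1 holds for the
typical member. As the weight is a function of $(b,t,X(t))$, \eqref{e:model}
gives A1. Their C2 and the relation $\dot g\{f(u)\}\dot f(u)=1$ give A2. Their
C3 is a bound $M\le m_0$, and together with their variation condition C4 it
gives A3. Their C5 is A4. Their C6 is A5 for each label $j\le m_0$ separately,
with a class $\cV_j$. We then take for $\cV$ all maps $(O,j)\mapsto v_j(O)$
with $v_j\in\cV_j$. This class is pointwise measurable, and covering each
$\cV_j$ under the conditional law of $Q$ given the label $j$ shows that $\eta$
is at most the sum of the $m_0$ separate entropies. Hence the next two theorems
contain Theorems~1 and~2 of \citet{zhou2022}.

\begin{thm}\label{th1}
Under A1--A5, almost surely for all large $n$, equation \eqref{e:gee} has a
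root for every $t\in[0,\tau]$. Moreover,
$\sup_t|\hat\beta_n(t)-\beta_0(t)|\to0$ outer almost surely.
\end{thm}

For the main theorem, let $\rightsquigarrow$ denote weak convergence in the
space of bounded functions from $[0,\tau]$ to $\mathbb{R}^{p+1}$ with the
supremum norm. Let $\mathrm{BL}_1$ be the set of $1$-Lipschitz maps from this
space to $[-1,1]$.

\begin{thm}\label{th2}
Under A1--A5, the following statements hold.
\begin{itemize}
\item[(i)] In outer probability,
\[
\sup_{t\in[0,\tau]}\Big|\sqrt n\{\hat\beta_n(t)-\beta_0(t)\}
-\frac1{\sqrt n}\sum_{i=1}^n\psi_t(O_i)\Big|\to0 .
\]
\item[(ii)] The class $\{\psi_t:t\in[0,\tau]\}$ is Donsker, and
$\sqrt n(\hat\beta_n-\beta_0)\rightsquigarrow W$, a tight centered Gaussian
process with covariance $P\psi_s\psi_t^T$.
\item[(iii)] Given the data, $\hat W_n$ converges weakly to the same process:
\[
d_n=\sup_{\chi\in\mathrm{BL}_1}\big|E_\xi\chi(\hat W_n)-E\chi(W)\big|\to0
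\quad\text{outer almost surely.}
\]
Also $\hat W_n\rightsquigarrow W$ unconditionally, so that $\hat W_n$ is
asymptotically measurable.
\end{itemize}
\end{thm}

The statements for a single regression coefficient follow by taking a
coordinate.

\section{Discussion}
\label{s:discuss}

We have derived the limit of the estimator and that of its wild bootstrap from
the same Gaussian bound. Several of the original assumptions turn out to play
no role. The cluster size needs no bound and no moment when the weights satisfy
A5. A first moment of the variation suffices, where C4 asks for a second moment
or a fixed bound. The coefficient $\beta_0$ need not be c\`adl\`ag. The members
of a cluster need not be identically distributed, provided that the model
describes the typical member.

On three points the wording of \citet{zhou2022} is looser than what their proofs
use. We have followed the proofs, and the examples below show why. In each of
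them the processes are constant in time and $S=R=1$.

First, C7 glosses ``identically distributed'' as equality of conditional means,
whereas their unbiasedness calculation uses equality of joint laws. The
distinction is irrelevant if \eqref{e:model} refers to the typical member. If
\eqref{e:model} is assumed only for each fixed label, equal means are not
enough. Let $V=1$, let $M$ be uniform on $\{1,2\}$, and let $X_j=(1,Z_j)^T$,
where $Z_1,Z_2$ are random signs independent of each other and of $M$. Given
these variables, let $Y_1$ have mean $1/2$ and let $Y_2$, which is latent when
$M=1$, have mean $1/2+(-1)^MZ_2/4$. The means given $M$ agree, and each label
follows the logistic model with $\beta_0=0$. But the typical member has
$E[Y\mid Z]=1/2+Z/16$, so by Theorem~\ref{th1} the estimated slope tends to
$\log(9/7)$.

Second, their proofs treat the weight as a function of the covariates, with a
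Lipschitz constant common to all times and covariate values. The weight cannot
depend freely on the response. For a fair coin $Y$, an intercept alone and
$V=1+Y$, the fitted probability tends to $2/3$.

Third, the bound on the variation of $X$ in C4 must include the initial value,
so that $X$ is bounded. Otherwise, take $M=V=1$, $X=(1,Z)^T$ with
$\Pr(Z=k)=2^{-k}$ for $k\ge1$, and $\beta_0=(0,1)^T$. If $f$ is a smooth
distribution function with positive density and $\dot f(k)=2^k$, then $H$ is
infinite and the influence function is undefined.

Our argument does rely on the multipliers being Gaussian, as they are in
\citet{zhou2022}. This is what makes the conditional finite-dimensional laws
exactly normal.

\appendix

\section{Asymptotic Theory Proofs}
\label{s:proofs}

Apart from Brouwer's theorem, the law of large numbers and the multivariate
central limit theorem, we use two basic facts from \citet{vdvw1996}.
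\begin{itemize}
\item[(D)] \emph{Dudley's inequality} (Corollary~2.2.8). For a separable
centered Gaussian process $Z$ on a set $\mathcal{T}$, with
$d(s,t)^2=E(Z_s-Z_t)^2$, and a universal constant $C$,
\[
E\sup_{d(s,t)\le\delta}|Z_s-Z_t|
\le C\int_0^\delta\sqrt{\log\cN(\eps,\mathcal{T},d)}\,d\eps .
\]
\item[(W)] \emph{The criterion for weak convergence} (Section~1.5, especially
Theorems~1.5.4 and~1.5.7, and Section~1.12). Let $Z_n$ be processes with
bounded paths on a totally bounded semimetric space $(\mathcal{T},\rho)$.
Suppose that their finite-dimensional laws converge, and that
$\sup_{\rho(s,t)<\delta}|Z_n(s)-Z_n(t)|\to0$ in outer probability as
$n\to\infty$ and then $\delta\to0$. Then $Z_n$ converges, weakly and in the
bounded Lipschitz distance, to a tight process whose law is determined by the
finite-dimensional limits.
\end{itemize}
Below, $C$ denotes constants that do not depend on $n$, $t$ or the data. We put
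\[
\Gn\phi=\sqrt n(\Pn-P)\phi,\qquad
\Zn\phi=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\phi(O_i),\qquad
\|\nu\|_{\mathcal{H}}=\sup_{\phi\in\mathcal{H}}|\nu\phi| .
\]

\subsection{A Gaussian Bound}

Let $B$ be the closed ball about the origin of radius $1+\sup_t|\beta_0(t)|$,
and let $\cV$ be as in A5. For $\theta=(b,t,v)\in B\times[0,\tau]\times\cV$,
let $q_\theta$ be the vector that lists the constants $0$ and $1$ and the
entries of \eqref{e:A} and \eqref{e:Gamma}, with $v$ in place of $V(b,t)$. Let
$\cF$ consist of all coordinates of all $\bar q_\theta$, and set
\[
\cG=\{\phi\phi':\phi,\phi'\in\cF\}\supset\cF,\qquad
\cF_\delta=\{\phi-\phi':\phi,\phi'\in\cF,\ P(\phi-\phi')^2<\delta^2\}.
\]
These classes are uniformly bounded. By right-continuity and bounded
convergence, the suprema over them that occur below are unchanged if $b$ is
restricted to rational points, $t$ to the rationals and $\tau$, and $v$ to the
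countable subclass of $\cV$. The suprema are therefore
measurable.\footnote{Right-continuity serves only for measurability. If the
paths are merely jointly measurable and $N(\tau)$ is measurable, restrict $v$
as above and apply the measurable projection theorem to the suprema over
$(b,t)$.}

The data enter our bounds only through the two random variables
\[
e_n=\|\Pn-P\|_{\cG},\qquad T_n=1+\Pn\bar N(\tau).
\]
By A3, $T_n\to ET_1<\infty$ almost surely and in $L_1$. Expanding the square
shows that
\begin{equation}\label{e:square}
|(\Pn-P)(\phi-\phi')^2|\le4e_n,\qquad\phi,\phi'\in\cF .
\end{equation}

\begin{lem}\label{l:one}
There is a bounded continuous function $\omega$ with $\omega(0)=0$ such that,
for every sample with $T_n<\infty$ and every $\delta>0$,
\[
E_\xi\|\Zn\|_{\cG}\le CT_n,\qquad
E_\xi\|\Zn\|_{\cF_\delta}\le T_n\,\omega(\delta+2\sqrt{e_n}).
\]
\end{lem}

\begin{proof}
By A2, $q_\theta$ is a Lipschitz function of the bounded vector
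$(b,v,Y(t),S(t),R(t),X(t))$. Hence
\[
|q_\theta-q_{\theta'}|
\le C\big[\,|b-b'|+|v-v'|+\min\{1,|N(t)-N(t')|\}\,\big].
\]
Let $Q_n$ be the probability measure on members defined by $Q_nq=\Pn\bar q$.
Square the last display, use $\min(1,x)^2\le x$, and integrate against $Q_n$.
Since $N$ is nondecreasing for every member, the absolute value can be taken
outside the integral. Together with Jensen's inequality within clusters, this
gives
\begin{equation}\label{e:grid}
\Pn|\bar q_\theta-\bar q_{\theta'}|^2\le Q_n|q_\theta-q_{\theta'}|^2
\le C\big\{|b-b'|^2+Q_n(v-v')^2+|Q_nN(t)-Q_nN(t')|\big\}.
\end{equation}

Let $0<\eps\le1$. Split $B$ into at most $C\eps^{-(p+1)}$ cells of diameter at
most $\eps$, and $\cV$ into at most $\exp\eta(\eps)$ cells of
$L_2(Q_n)$-diameter at most $2\eps$. Split $[0,\tau]$ into at most
$T_n\eps^{-2}$ cells according to the integer part of $Q_nN(t)/\eps^2$. By
\eqref{e:grid}, one $\theta$ from each product cell yields a $C\eps$-net of
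$\cF$ in $L_2(\Pn)$. As $\cF$ is uniformly bounded, products of two points of
this net form a $C_1\eps$-net of $\cG$, where the constant $C_1\ge1$ may be
taken larger than the diameter of $\cG$ in the supremum norm. Thus
\[
\log\cN\{C_1\eps,\cG,L_2(\Pn)\}\le CT_n\{1+\log(1/\eps)+\eta(\eps)\},
\]
and the left side vanishes for $\eps>1$.

For a fixed sample, $\Zn$ is a centered Gaussian process whose semimetric is
that of $L_2(\Pn)$. It is separable, being linear in
$(\phi(O_1),\ldots,\phi(O_n))\in\mathbb{R}^n$. By (D) and $\sqrt{T_n}\le T_n$,
\[
E_\xi\sup\big\{|\Zn(\phi-\phi')|:\phi,\phi'\in\cG,\ \Pn(\phi-\phi')^2\le r^2\big\}
\le T_n\,\omega(r),
\]
where
$\omega(r)=C\int_0^{\min(r,1)}\{1+\log(1/\eps)+\eta(\eps)\}^{1/2}\,d\eps$ is
finite by A5. The first claim follows with $r=C_1$ and $\phi'=0$. The second
follows from \eqref{e:square} with $r=\delta+2\sqrt{e_n}$.
\end{proof}

Call a fixed sequence of samples \emph{regular} if their sizes $n$ tend to
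infinity, $e_n\to0$, and $T_n$ stays bounded. The samples need not be nested.

\begin{lem}\label{l:two}
We have $e_n\to0$ almost surely, and $\cF$ is totally bounded in $L_2(P)$.
Furthermore,
\begin{equation}\label{e:equi}
\sup_nE\|\nu_n\|_{\cF}<\infty,\qquad
\lim_{\delta\to0}\limsup_{n\to\infty}E\|\nu_n\|_{\cF_\delta}=0
\end{equation}
in each of three cases: (a) $\nu_n=\Gn$; (b) $\nu_n=\Zn$; (c) $\nu_n=\Zn$ along
a regular sequence of samples, with $E=E_\xi$.
\end{lem}

\begin{proof}
Case (c) is immediate from Lemma~\ref{l:one}. Let $O_i'$ be independent copies
of the $O_i$, and let $\mathcal{H}$ be $\cG$ or $\cF_\delta$. Jensen's
inequality gives
\begin{equation}\label{e:sym}
E|\xi_1|\cdot E\|\Gn\|_{\mathcal{H}}
\le E\sup_{\phi\in\mathcal{H}}\Big|\frac1{\sqrt n}\sum_{i=1}^n
|\xi_i|\{\phi(O_i)-\phi(O_i')\}\Big|
\le2E\|\Zn\|_{\mathcal{H}},
\end{equation}
where the last step replaces $|\xi_i|$ by $\xi_i$, using the symmetry between
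$O_i$ and $O_i'$.

By \eqref{e:sym} and Lemma~\ref{l:one}, $Ee_n\le Cn^{-1/2}$. Hence
$\sum_ke_{k^4}$ has finite mean, and $e_{k^4}\to0$ almost surely. For
$k^4\le n<(k+1)^4$, boundedness of $\cG$ gives $e_n\le e_{k^4}+C/k$. So
$e_n\to0$ almost surely. In particular, for each $\eps>0$ there is a sample with
$e_n\le\eps^2$ and $T_n<\infty$. For this sample $\cF$ has a finite $\eps$-net
in $L_2(\Pn)$, as constructed above, and by \eqref{e:square} it is a
$3\eps$-net in $L_2(P)$.

Finally, $E[T_n\,\omega(\delta+2\sqrt{e_n})]\to\omega(\delta)ET_1$, because
$T_n\to ET_1$ in $L_1$ and $\omega$ is bounded and continuous. Taking
expectations in Lemma~\ref{l:one} proves case (b), and \eqref{e:sym} then
proves case (a).
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}

By A1, we may replace $Y(t)$ by $f\{\beta_0(t)^TX(t)\}$ in
$P\bar A(b,t)=EA(b,t)$. The fundamental theorem of calculus then gives
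$P\bar A(b,t)=-K(b,t)\{b-\beta_0(t)\}$, where, with $S,R,X,\beta_0$ evaluated
at $t$,
\[
K(b,t)=E\Big[V(b,t)\,SR\,XX^T\,\dot f(b^TX)
\int_0^1\dot f\{ub^TX+(1-u)\beta_0^TX\}\,du\Big].
\]
Since $\dot f$ is continuous and has no zeros, $\dot f(x)\dot f(y)$ has a
positive lower bound on each compact set. By A3--A5, the symmetric matrix
$K(b,t)$ therefore has its eigenvalues bounded below by a positive constant on
$B\times[0,\tau]$, so that $|K(b,t)^{-1}|\le C$. Note also that
$K\{\beta_0(t),t\}=H(t)$, and that $A$, $\Gamma$ and $K$ are Lipschitz in
$b\in B$, uniformly in their other arguments.

It follows that a point $b\in B$ solves \eqref{e:gee} if and only if
\begin{equation}\label{e:fixed}
b=\beta_0(t)+K(b,t)^{-1}(\Pn-P)\bar A(b,t).
\end{equation}
The right side is continuous in $b$ and lies within $Ce_n$ of $\beta_0(t)$. If
$Ce_n\le1$, it maps $B$ into $B$, and Brouwer's theorem provides a root in $B$
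for every $t$. The set of roots is closed, so roots of smallest norm exist and
lie in $B$. They satisfy \eqref{e:fixed}, whence
\begin{equation}\label{e:cons}
\sup_t|\hat\beta_n(t)-\beta_0(t)|\le Ce_n\qquad\text{whenever }Ce_n\le1 .
\end{equation}
As $e_n$ is measurable and tends to zero almost surely, the theorem follows.
\qed

\subsection{Proof of Theorem~\ref{th2}}

Put $\phi_t=\bar A\{\beta_0(t),t\}$ and
$\hat\phi_t=\bar A\{\hat\beta_n(t),t\}$. For small $e_n$, \eqref{e:fixed} and
the definition of $\hat W_n$ give the exact formulas
\[
\sqrt n\{\hat\beta_n(t)-\beta_0(t)\}=K\{\hat\beta_n(t),t\}^{-1}\,\Gn\hat\phi_t,
\qquad
\hat W_n(t)=\hat H_n(t)^{-1}\,\Zn\hat\phi_t .
\]
Both have the form $L_n(t)^{-1}\nu_n\hat\phi_t$. We treat them together, with
$\nu_n$ as in any of the three cases of Lemma~\ref{l:two}.

By \eqref{e:cons} and the Lipschitz property of $A$, $K$ and $\Gamma$, together
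with the definition of $e_n$ when $L_n=\hat H_n$, we have for small $e_n$
\[
\sup_{t,\,O}|\hat\phi_t(O)-\phi_t(O)|\le Ce_n,\qquad
\sup_t|L_n(t)-H(t)|\le Ce_n .
\]
Since $H^{-1}$ is bounded, $L_n(t)$ is then invertible and
$\sup_t|L_n(t)^{-1}-H(t)^{-1}|\le Ce_n$. Now write
\[
L_n(t)^{-1}\nu_n\hat\phi_t-\nu_n\psi_t
=L_n(t)^{-1}\nu_n(\hat\phi_t-\phi_t)+\{L_n(t)^{-1}-H(t)^{-1}\}\nu_n\phi_t .
\]
The coordinates of $\phi_t$ and $\hat\phi_t$ belong to $\cF$. Hence, for each
$\delta>0$, once $e_n$ is below a nonrandom threshold,
\begin{equation}\label{e:replace}
\sup_t|L_n(t)^{-1}\nu_n\hat\phi_t-\nu_n\psi_t|
\le C\|\nu_n\|_{\cF_\delta}+\delta\|\nu_n\|_{\cF}.
\end{equation}
By \eqref{e:equi} and Markov's inequality, the left side tends to zero in outer
probability. Since $P\psi_t=0$, case (a) is statement (i).

Next, apply (W) to $t\mapsto\nu_n\phi_t$, with
$\rho(s,t)^2=P|\phi_s-\phi_t|^2$. Lemma~\ref{l:two} supplies total boundedness
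and equicontinuity. The finite-dimensional limits are centered normal with
covariance $P\phi_s\phi_t^T$. In cases (a) and (b), this is the multivariate
central limit theorem. In case (c), the laws are already centered normal, and
their covariance $\Pn\phi_s\phi_t^T$ is within $Ce_n$ of $P\phi_s\phi_t^T$.
Multiplying by the bounded function $H(t)^{-1}$, we find that
$t\mapsto\nu_n\psi_t$ converges weakly to $W$ in all three cases. By
\eqref{e:replace}, so does $t\mapsto L_n(t)^{-1}\nu_n\hat\phi_t$. Case (a) gives
(ii), and case (b) gives the unconditional part of (iii).

Case (c) says that $d_n\to0$ along every regular sequence. Thus, for each
$\eps>0$, there is an integer $k$ such that $d_n\le\eps$ for every sample with
\[
n\ge k,\qquad e_n\le1/k,\qquad T_n\le ET_1+1;
\]
otherwise, one offending sample for each $k$ would form a regular sequence.
These three conditions define a measurable event, which almost surely occurs
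for all large $n$. Hence $d_n\to0$ outer almost surely. \qed

\end{document}
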